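# Lower Bounds for Differentially Private Counting Queries on Approximate Round Trips in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with public edge weights and private edge attributes, we want to choose a nearly shortest route between every two vertices and privately release the total attribute along it. Campbell and Zhu [5] used collections of trees to obtain error $\widetilde O(\sqrt{kn^{1/k}}/\varepsilon)$ at stretch $O(k\log\log n)$ in undirected graphs under $(\varepsilon,\delta)$-differential privacy, and asked for the optimal trade-off. We study this question in *directed* graphs under *round-trip* stretch, where the tree method gives the same error at stretch $2k$. We prove that in this setting no algorithm does much better. For every constant stretch $t$, $\varepsilon\le 1$ and $\delta\le\varepsilon/10$, the worst-case error is at least $n^{1/\psi(t)}/\varepsilon$ for large $n$, where $\psi(t)=t\cdot 2^{O(\sqrt{\log 2t})}$. The optimal exponent is therefore $1/t^{1+o(1)}$. For fixed privacy parameters in this range, polylogarithmic error requires stretch $\Omega(\log n/(\log\log n)^2)$, and stretch $O(\log n/\log\log n)$ suffices. The lower bounds hold even if the routes are walks chosen using the private data. They come from a construction of directed graphs with many long edge-disjoint cycles and no other cycle of comparable length.

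## 1 Introduction

Differential privacy (DP) limits how much the output distribution of an algorithm can depend on one individual's data. For data stored on a network, the accuracy that can be achieved under this constraint depends on the structure of the network and on the queries asked.

In the *counting query* problem, a graph $G=(V,E,\mathbf w)$ on $n$ vertices is public, and a function $f:E\to\mathbb R_{\ge0}$ is private. For each pair of vertices we want the sum of $f$ along a route between them. If the routes are the unique shortest paths of an undirected graph, the optimal worst-case error is $\widetilde\Theta(n^{1/4})$ [9, 4].

Campbell and Zhu [5] proposed accepting longer routes in exchange for better counts. Path sums in a tree can be released with polylogarithmic error [22], so it is enough to find a few trees that approximate all distances. This gives error $\widetilde O(\sqrt{kn^{1/k}}/\varepsilon)$ at stretch $O(k\log\log n)$. They left open the optimal trade-off between stretch and error.

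The networks that motivate the problem, such as payments, supply chains and roads, are usually directed. With one-way distances, directed graphs have no sparse tree covers: in a complete bipartite graph oriented from left to right, every edge is indispensable. The standard remedy is to compare the trip from $u$ to $v$ *and back* with the shortest such trip [7]. Under this *round-trip stretch*, sparse tree covers exist [18, 6], and the method of [5] carries over.

We show that in this setting the tree method is nearly optimal among all private algorithms. Directions are essential to the result. In undirected graphs, the hopsets of Ashvinkumar et al. [2] already give error $n^{o(1)}/\varepsilon$ along walks of stretch $1+o(1)$ (see Section 1.2). So our polynomial lower bound, which covers walks, has no undirected analogue. We do not determine the undirected trade-off.

### 1.1 Our Results

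An algorithm is *$(t,\alpha)$-accurate* if it outputs routes of round-trip stretch $t$ for all pairs, together with their counts up to additive error $\alpha$ (Definition 2). Logarithms are in base 2.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds with $\psi(t)=t\cdot2^{c\sqrt{\log 2t}}$. For every integer $t\ge1$ and every $n$ sufficiently large in terms of $t$, there is a strongly connected $n$-vertex directed graph with unit weights on which, for all $\varepsilon\in(0,1]$ and $\delta\in[0,\varepsilon/10]$, every $(\varepsilon,\delta)$-DP algorithm that is $(t,\alpha)$-accurate with probability $2/3$ has*
$$\alpha\ \ge\ n^{1/\psi(t)}/\varepsilon .$$

A variant of the construction handles stretch that grows with $n$.

**Theorem 2.** *There is an absolute constant $c'>0$ such that, for all sufficiently large $n$ and all integers $1\le t\le c'\log n/(\log\log n)^2$, the conclusion of Theorem 1 holds with the bound*
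$$\alpha\ \ge\ 2^{c'\sqrt{(\log n)/t}}/\varepsilon .$$

For comparison, we combine the tree method with the directed tree covers of Chechik and Lifshitz [6]. This step is routine.

**Theorem 3.** *Let $G$ be a strongly connected directed graph with positive weights, let $1\le k\le\log n$ be an integer, and let $\varepsilon\in(0,1]$. There is an $\varepsilon$-DP algorithm that is $(2k,\widetilde O(kn^{1/k}/\varepsilon))$-accurate with probability $1-1/n$. For $\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-DP algorithm that is $(2k,\widetilde O(\sqrt{kn^{1/k}\log(1/\delta)}/\varepsilon))$-accurate with the same probability. Both use simple paths that do not depend on $f$.*

Together the theorems nearly determine the trade-off at both ends.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$ and $\delta\in[0,\varepsilon/10]$, and consider the worst case over strongly connected directed graphs, with success probability $2/3$.*

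1. *For every constant integer round-trip stretch $t\ge2$ and large $n$, the optimal error lies between $n^{1/\psi(t)}$ and $\widetilde O(n^{1/\lfloor t/2\rfloor})$. Both exponents are $1/t^{1+o(1)}$ as $t\to\infty$.*
2. *Polylogarithmic error requires round-trip stretch $\Omega(\log n/(\log\log n)^2)$, and it is achievable with stretch $O(\log n/\log\log n)$.*

The construction also has a consequence that does not involve privacy. A *round-trip $(t,\beta)$-hopset* is a set $H$ of extra edges, each weighted by the distance from its tail to its head. Any two mutually reachable vertices must be joined in $G\cup H$ by a round trip of stretch at most $t$ with at most $\beta$ edges in each direction.

**Theorem 4.** *For every integer $t\ge1$ and every $n$ sufficiently large in terms of $t$, there is an $n$-vertex directed graph with unit weights in which every round-trip $(t,\beta)$-hopset has $|H|\ge n^{1+1/\psi(t)}$ or $\beta\ge n^{1/\psi(t)}$.*

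By contrast, for every constant $\xi>0$, undirected graphs have hopsets with $O(n^{1+\xi})$ edges, stretch $1+\xi$ and constant $\beta$ [12].

### 1.2 Related Work

**Differentially Private Counting Queries.** Deng et al. [9] introduced private range queries on shortest paths, following Sealfon's work on private distances [22]. Bodwin et al. [4] proved the $\widetilde\Omega(n^{1/4})$ lower bound. That proof bounds the discrepancy of one fixed system of paths, whereas in our problem the algorithm chooses the system. We know of no earlier superpolylogarithmic lower bound for round-trip stretch two or more.

Ashvinkumar et al. [2, Theorem 5] constructed undirected hopsets with stretch $1+o(1)$ and $n^{o(1)}$ hops, in which each edge is bypassed by $n^{o(1)}$ hopset edges. Adding Laplace noise to the count of every edge and every hopset edge gives the undirected bound quoted above.

Our privacy argument is a reconstruction attack in the tradition of Dinur and Nissim [10], phrased in terms of entropy (see also De [8]). We place attributes on split vertices as in [4].

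**Round-Trip Tree Covers.** Round-trip distances were introduced by Cowen and Wagner [7]. Roditty, Thorup and Zwick [18] built covers by pairs of in-trees and out-trees, with an overlap that depends on the range of the weights. Chechik and Lifshitz [6] removed this dependence.

**Graphs with Unique Paths.** Convexity forces paths or cycles to be unique in constructions that descend from Behrend [3] and Ruzsa and Szemerédi [19]. Examples include the directed cycles of Alon and Shapira [1] and the shortcut lower bounds of Hesse [14]. The directed lower bounds in [14, 2, 15] concern reachability or one-way stretch. For round-trip stretch, every hard path needs a short way back, and an approximate route can use several of these return paths to make a detour. Ruling out such detours is the main task of this paper.

We do so by combining two classical tools. The first is neighborly point sets, obtained from squares of polynomials (see Kalai and Wigderson [16]) or from the unary encoding used in superimposed codes [17]. The second is the deletion method for hypergraphs without short cycles [13].

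## 2 Preliminaries

From now on, graphs are directed. We write $d(u,v)$ for the distance from $u$ to $v$, and $r(u,v)=d(u,v)+d(v,u)$ for the round-trip distance. For a walk $P$, the sums $\mathbf w(P)$ and $f(P)$ count edges with multiplicity.

**Definition 1.** *Attribute functions $f,f'$ are neighboring if $\sum_{e}|f(e)-f'(e)|\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if*
$$\mathbb P[\mathcal M(f)\in S]\le \mathrm e^{\varepsilon}\,\mathbb P[\mathcal M(f')\in S]+\delta$$
*for all neighboring $f,f'$ and all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

**Definition 2.** *On a strongly connected graph, an algorithm outputs a $u$-to-$v$ walk $P_{uv}$ and a number $\widetilde\omega(u,v)$ for each ordered pair $u\ne v$. It is $(t,\alpha)$-accurate with probability $1-\gamma$ if, for every $f$, with probability at least $1-\gamma$ all pairs satisfy*
$$\mathbf w(P_{uv})+\mathbf w(P_{vu})\le t\cdot r(u,v)\qquad\text{and}\qquad|\widetilde\omega(u,v)-f(P_{uv})|\le\alpha .$$

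The walks are part of the output, so privacy applies to them too. This is no restriction when they are computed from public data, as in [5].

We use three standard results.

**Lemma 1 (Laplace and Gaussian Mechanisms, [11]).** *Suppose a vector-valued function changes by at most $\Delta_1$ in $l_1$ norm and $\Delta_2$ in $l_2$ norm between neighboring inputs. Adding independent Laplace noise of scale $\Delta_1/\varepsilon$ to each coordinate is $\varepsilon$-DP. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, adding independent Gaussian noise of a suitable standard deviation $O(\Delta_2\sqrt{\log(1/\delta)}/\varepsilon)$ is $(\varepsilon,\delta)$-DP.*

**Lemma 2 (Schwartz–Zippel, [21]).** *A nonzero real polynomial in $s$ variables of total degree at most $m$ vanishes on at most an $m/M$ fraction of $[M]^s$.*

A set $\mathcal L\subseteq\{0,1\}^\nu$ *shatters* a set $J$ of coordinates if its projection to $J$ is all of $\{0,1\}^J$. Let $h$ denote the binary entropy function.

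**Lemma 3 (Sauer–Shelah, [20]).** *If $\mathcal L\subseteq\{0,1\}^\nu$ shatters no set of more than $\theta\nu$ coordinates, where $\theta\le1/2$, then $|\mathcal L|\le\sum_{i\le\theta\nu}\binom\nu i\le2^{h(\theta)\nu}$.*

## 3 Lower Bounds for DP Counting Queries on Approximate Round Trips

We first build a graph in which every short closed walk is assembled from a few prescribed cycles. We then show that accurate counts along such walks reveal too much about the attributes.

The *incidence graph* of a family of cycles is the undirected bipartite graph that joins each cycle to each of its vertices.

**Definition 3.** *Let $t\ge1$ and $\ell\ge3$ be integers, and put $D=\ell^3$. A $(t,\ell)$-system is a directed graph $\Gamma$ on $\nu$ vertices, whose edge set is the union of a family $\mathcal C$ of directed cycles of length $\ell$, such that:*

- **(S1)** *$\nu(D-1)/\ell\le|\mathcal C|\le\nu D/\ell$, and all but at most $264\nu/D$ vertices lie on at least $3D/4$ members of $\mathcal C$.*
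- **(S2)** *The incidence graph of any set of at most $2t$ members of $\mathcal C$ is a forest.*
- **(S3)** *Every closed walk with at most $t\ell$ edges is, as a multiset of edges, a sum of at most $t$ members of $\mathcal C$, with repetitions allowed.*

By (S2), two members of $\mathcal C$ share at most one vertex, so they are edge-disjoint.

The difficulty lies in (S3). A walk can switch to a new cycle at every step, so enforcing (S3) through the girth of the incidence graph would make $\nu$ exponential in $\ell$. We need $\nu$ to be polynomial in $\ell$. Our plan is to color the cycles and use convexity to confine each short closed walk to a small set of colors. The cycles with colors in any one such set will form a forest. The following definition states what we need from the colors.

**Definition 4.** *A $(t,\ell)$-labeling consists of a nonempty finite set $X$ of colors, a map $\phi:X\to\{0,\dots,B\}^d$, and a family $\mathcal Z$ of subsets of $X$, such that:*

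- **(L1)** *Any set of at most $2t$ colors is contained in some $Z\in\mathcal Z$.*
- **(L2)** *Every $Z\in\mathcal Z$ has $|Z|\le|X|/(2\ell^4)$.*
- **(L3)** *For every $Z\in\mathcal Z$ there is $\lambda\in\mathbb R^d$ such that $\langle\lambda,\phi(x)\rangle$ is zero for $x\in Z$ and positive for $x\in X\setminus Z$.*

**Lemma 4.** *A $(t,\ell)$-labeling yields a $(t,\ell)$-system with $\nu=2\ell|\mathcal Z|(t\ell B+1)^d$ vertices.*

*Proof.* We choose a random base structure and then lift it using $\phi$.

*The base.* Let $N=2|\mathcal Z|$. Call the $\ell N$ elements of $\{0,\dots,\ell-1\}\times[N]$ *stops*, and call the first coordinate of a stop its *layer*. Create $ND$ *lines*. Each line $\rho$ receives a uniform color $\chi(\rho)\in X$ and a uniform stop $s_i(\rho)$ in each layer $i$. All these choices are independent. For $Z\in\mathcal Z$, let $I_Z$ be the bipartite graph joining each line with color in $Z$ to its stops.

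A given line has its color in $Z$ and contains two given distinct stops with probability at most $1/(2\ell^4N^2)$. The expected number of cycles in $I_Z$ is therefore at most
$$\sum_{j\ge2}(ND)^j(\ell N)^j\Big(\frac1{2\ell^4N^2}\Big)^j=\sum_{j\ge2}2^{-j}=\frac12 .$$
By Markov's inequality, with probability at least $3/4$ the graphs $I_Z$ have at most $N$ cycles in total.

The number of lines through a stop is binomial with mean $D$. By Chebyshev's inequality, it is below $7D/8$ with probability at most $64/D$. So with probability at least $3/4$, at most $256\ell N/D$ stops lie on fewer than $7D/8$ lines.

Fix an outcome in which both events occur, and delete one line from every cycle of every $I_Z$. Now **every $I_Z$ is a forest**. We deleted at most $N$ lines, so at most $8\ell N/D$ stops lost more than $D/8$ lines. Hence all but at most $264\ell N/D$ stops lie on at least $3D/4$ remaining lines. By (L1), any two remaining lines belong to a common forest $I_Z$, so they share at most one stop.

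*The lift.* Let $Q=t\ell B+1$, and write $\phi_\rho=\phi(\chi(\rho))$. The vertices of $\Gamma$ are the pairs $(s,y)$, where $s$ is a stop and $y\in\mathbb Z_Q^d$. For every remaining line $\rho$ and every $y\in\mathbb Z_Q^d$, put in $\mathcal C$ the cycle
$$(s_0(\rho),y)\to(s_1(\rho),y+\phi_\rho)\to\cdots\to(s_{\ell-1}(\rho),y+(\ell-1)\phi_\rho)\to(s_0(\rho),y).$$
We call it a *lift* of $\rho$, and give it and its edges the color $\chi(\rho)$. Its last edge is a *return edge*, and its other edges are *forward edges*.

Each vertex $(s,y)$ lies on exactly one lift of each line through $s$. Each lift of $\rho$ has exactly one vertex over each stop of $\rho$. It follows that two distinct lifts share at most one vertex, so edge colors are well defined. Property (S1) now follows from the corresponding counts in the base.

For $Z\in\mathcal Z$, let $\widehat I_Z$ be the incidence graph of all lifts with color in $Z$. By the previous paragraph, the projection $\widehat I_Z\to I_Z$ is injective on the neighborhood of each node. A cycle in $\widehat I_Z$ would therefore project to a nonempty closed walk in $I_Z$ that never backtracks. A forest has no such walk, so $\widehat I_Z$ is a forest. Together with (L1), this proves (S2).

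*Closed walks.* Take a closed walk with at most $t\ell$ edges. Every edge increases the layer by one modulo $\ell$, so the walk traverses $j\le t$ return edges. Let their colors be $x_1,\dots,x_j$. The walk comes back to its initial value of $y$, so
$$\sum_{\text{forward edges }e}\phi(\text{color of }e)\ \equiv\ (\ell-1)\sum_{i=1}^j\phi(x_i)\pmod Q .$$
Every coordinate of either side lies in $[0,t\ell B]$. The congruence is thus an equality of integer vectors.

Choose $Z\in\mathcal Z$ containing $x_1,\dots,x_j$, and take the inner product of both sides with the vector $\lambda$ from (L3). The right side gives zero, and each term on the left is nonnegative. So every term is zero, and every edge of the walk has its color in $Z$.

Decompose the walk into simple directed cycles. Suppose one of them uses edges from more than one member of $\mathcal C$. Cut it into maximal segments, each lying in a single member. Let $v_1,\dots,v_m$ be the cut points, where $m\ge2$, and let $C_i$ contain the segment from $v_i$ to $v_{i+1}$, with indices modulo $m$. The $v_i$ are distinct and $C_i\neq C_{i+1}$. Then $v_1,C_1,v_2,\dots,v_m,C_m,v_1$ is a closed walk without backtracking in the forest $\widehat I_Z$, which is impossible.

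Hence each simple cycle of the decomposition is contained in a member of $\mathcal C$, and so equals it. Each has $\ell$ edges, so there are at most $t$ of them. This proves (S3). □

Next we give two labelings. The first is better when $t$ is small compared with $\ell$, and the second is better when $t$ is large.

**Lemma 5.** *For integers $t\ge1$ and $\ell\ge\max\{t,3\}$, there are $(t,\ell)$-systems with*

1. $\log\nu\le t\cdot2^{O(\sqrt{\log 2t})}\log\ell$, *and*
2. $\log\nu=O(t\log^2\ell)$.

*Proof (of 1).* Put
$$s=\big\lceil\sqrt{\log(2t+1)}\big\rceil,\qquad q=2^s,\qquad M=2sq\ell^4,\qquad X=[M]^s .$$
Let $\phi(x)$ list the values at $x$ of all monomials with degree at most $2q-2$ in each of the $s$ variables. Then $d\le(2q)^s$, and we can take $B=M^{2sq}$.

The real polynomials with degree less than $q$ in each variable form a space of dimension $q^s\ge2t+1$. So for each $2t$-tuple of colors, some nonzero polynomial $g$ in this space vanishes on the tuple. Choose one such $g$ for each tuple, and put its zero set in $X$ into $\mathcal Z$. This gives (L1), with $|\mathcal Z|\le M^{2ts}$. Lemma 2 gives (L2), because $\deg g\le sq$. The coefficient vector of $g^2$ gives (L3).

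Since $sq=O(t)$ and $t\le\ell$, we have $\log M=O(\log\ell)$. Lemma 4 now gives $\log\nu=O((ts+dsq)\log\ell)$. Finally, $s^2\le\log(2t+1)+2s$, so
$$dsq\le s\,2^{s^2+2s}\le(2t+1)\,s\,2^{4s}=t\cdot2^{O(\sqrt{\log2t})}.$$

*Proof (of 2).* Put $s=\lceil\log(2\ell^4)\rceil$ and $X=[4t]^s$. Let $\phi(x)$ be the concatenation of the $s$ standard basis vectors of $\mathbb R^{4t}$ indexed by the coordinates of $x$. Then $d=4ts$ and $B=1$.

Let $\mathcal Z$ consist of all products $Z_1\times\dots\times Z_s$ with $Z_i\subseteq[4t]$ and $|Z_i|=2t$. Property (L1) is immediate. Each product has density $2^{-s}$, which gives (L2). The number of indices $i$ with $x_i\notin Z_i$ is a linear function of $\phi(x)$, which gives (L3). Since $|\mathcal Z|\le2^d$, Lemma 4 gives $\log\nu=O(d\log\ell)=O(t\log^2\ell)$. □

**The Hard Instance.** Fix a $(t,\ell)$-system with $\ell\ge10^7t$ and vertex set $U$, where $|U|=\nu$. For any $n\ge7t\ell\nu$, we build a graph $G$ with unit weights as follows.

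1. Replace each $v\in U$ by a *marked edge* $v^-\to v^+$. Replace each edge $u\to v$ of $\Gamma$ by $u^+\to v^-$.
2. Add a hub vertex. For each $v\in U$, add a new path from $v^+$ to the hub and a new path from the hub to $v^-$, each with $2t\ell+1$ edges.
3. There are now $2\nu+1+4t\ell\nu\le n$ vertices. Lengthen one of the new paths until there are exactly $n$.

The graph $G$ is strongly connected. For each $C\in\mathcal C$, fix an edge $b_C\to a_C$ of $C$. The *query of $C$* is the ordered pair $(a_C^-,b_C^+)$. Its round-trip distance is at most $2\ell$. An output of round-trip stretch $t$ must therefore answer it along a walk $P_C$ with at most $2t\ell$ edges.

The next lemma says that, however these walks are chosen, few inputs are consistent with the answers.

**Lemma 6.** *For each $C\in\mathcal C$, let $P_C$ be any walk in $G$ from $a_C^-$ to $b_C^+$ with at most $2t\ell$ edges. Let $W_{C,v}$ be the number of times $P_C$ traverses $v^-\to v^+$. Then for every $z\in\mathbb R^{\mathcal C}$, the set*
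$$\mathcal L=\big\{x\in\{0,1\}^U:\ \|Wx-z\|_\infty\le\sqrt\ell/1200\big\}$$
*has at most $2^{\nu/20}$ elements.*

*Proof.* We describe the rows of $W$, use them to build an approximate left inverse of $W$, and then apply Lemma 3.

*The rows.* The walk $P_C$ is too short to use the paths through the hub. So it alternates between marked edges and edges of $\Gamma$, and it traverses at most $t\ell$ marked edges. Contracting these and appending $b_C\to a_C$ gives a closed walk in $\Gamma$ with at most $t\ell$ edges.

By (S3), this closed walk is a sum of at most $t$ members of $\mathcal C$. Let $\mathcal S_C$ be the set of members that occur. It contains $C$, which is the only member containing the edge $b_C\to a_C$. Its incidence graph is connected, because its members make up a single walk. The row $W_C$ is the sum, with multiplicity, of the vertex indicator vectors of these members. In particular,
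$$W_{C,v}\ge1\ \text{ for } v\in C,\qquad\text{and}\qquad\|W_C\|_2\le t\sqrt\ell .\tag{1}$$

For $v\in U$, let $\mathcal C_v$ be the set of cycles $C\ni v$ such that no other member of $\mathcal S_C$ contains $v$. We claim that for distinct $C,C'\in\mathcal C_v$, the supports of $W_C$ and $W_{C'}$ meet only in $v$.

Suppose they also contain $u\ne v$. The incidence graph of $\mathcal S_C$ has a path from $v$ to $u$, and its first step must go to $C$. The incidence graph of $\mathcal S_{C'}$ has such a path whose first step goes to $C'$. These are two different paths from $v$ to $u$ in the incidence graph of $\mathcal S_C\cup\mathcal S_{C'}$. That graph is a forest by (S2), which proves the claim.

Call $v$ *good* if $|\mathcal C_v|\ge D/2$, and *bad* otherwise. Each other member of $\mathcal S_C$ meets $C$ at most once. So there are at most $t|\mathcal C|\le t\nu D/\ell$ pairs $(v,C)$ with $v\in C$ and $C\notin\mathcal C_v$. A bad vertex either lies on fewer than $3D/4$ cycles or belongs to more than $D/4$ of these pairs. By (S1), there are at most $264\nu/D+4t\nu/\ell$ bad vertices.

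*An approximate inverse.* Define a matrix $A\in\mathbb R^{U\times\mathcal C}$ by
$$A_{v,C}=\frac1{|\mathcal C_v|\,W_{C,v}}\quad\text{if $v$ is good and }C\in\mathcal C_v,$$
and $A_{v,C}=0$ otherwise. By (1), each row of $A$ has squared norm at most $2/D$. Its Frobenius norm therefore satisfies $\|A\|_F^2\le2\nu/D$.

Write $AW=I+R$. If $v$ is bad, row $v$ of $R$ has norm one. If $v$ is good, then $R_{v,v}=0$. Away from $v$, the rows $W_C$ with $C\in\mathcal C_v$ have disjoint supports by the claim. So by (1), row $v$ of $R$ has squared norm at most $t^2\ell/|\mathcal C_v|\le2t^2\ell/D$. Using $D=\ell^3$ and $\ell\ge10^7t$, we obtain
$$\|R\|_F^2\le\nu\Big(\frac{2t^2}{\ell^2}+\frac{264}{\ell^3}+\frac{4t}\ell\Big)\le\frac{5t\nu}{\ell}\le\frac\nu{800^2}.$$

*Counting.* Assume $\mathcal L\neq\emptyset$, and let $\sigma$ be uniform in $\{-1,1\}^U$. Every $x\in\mathcal L$ satisfies $x=Az+A(Wx-z)-Rx$. By Cauchy–Schwarz,
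$$\langle\sigma,x\rangle\le\langle\sigma,Az\rangle+\|A^\top\sigma\|_2\cdot\frac{\sqrt{\ell|\mathcal C|}}{1200}+\|R^\top\sigma\|_2\cdot\sqrt\nu .$$
The right side does not depend on $x$. Its first term has mean zero. Moreover, $\mathbb E\|A^\top\sigma\|_2\le\|A\|_F$, $\mathbb E\|R^\top\sigma\|_2\le\|R\|_F$ and $\ell|\mathcal C|\le\nu D$. Hence
$$\mathbb E\max_{x\in\mathcal L}\langle\sigma,x\rangle\le\frac{\sqrt2\,\nu}{1200}+\frac\nu{800}\le\frac\nu{400}.\tag{2}$$

Suppose $\mathcal L$ shatters $J$. Looking only at the restriction of $\sigma$ to $J$, choose $x\in\mathcal L$ such that, for $v\in J$, we have $x_v=1$ exactly when $\sigma_v=1$. The signs outside $J$ are independent of $x$, so $\mathbb E\langle\sigma,x\rangle=|J|/2$. By (2), $|J|\le\nu/200$. Since $h(1/200)<1/20$, Lemma 3 completes the proof. □

A private algorithm cannot narrow its input down to so few possibilities.

**Lemma 7.** *Let $\varepsilon\in(0,1]$ and $\delta\in[0,\varepsilon/10]$. Every $(\varepsilon,\delta)$-DP algorithm on $G$ that is $(t,\alpha)$-accurate with probability $2/3$ has $\alpha>\sqrt\ell/(2400\varepsilon)$.*

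*Proof.* Suppose that $\alpha\le\sqrt\ell/(2400\varepsilon)$. Let $\kappa=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, so that $\alpha/\kappa\le\sqrt\ell/1200$. Choose $x\in\{0,1\}^U$ uniformly. Give the marked edge of $v$ the attribute $\kappa x_v$, give all other edges attribute zero, and run the algorithm.

If the output walks do not have round-trip stretch $t$, put $\mathcal L=\emptyset$. Otherwise let $\mathcal L$ be the set from Lemma 6, formed from the output walks and the values $z_C=\widetilde\omega(a_C^-,b_C^+)/\kappa$. Then $\mathcal L$ is a function of the output, it always has at most $2^{\nu/20}$ elements, and it contains $x$ with probability at least $2/3$. Conditioning on whether $x\in\mathcal L$ bounds the conditional entropy:
$$H(x\mid\mathcal L)\le1+\frac\nu{20}+\frac\nu3<1+0.384\,\nu.\tag{3}$$

On the other hand, changing one bit of $x$ takes $\kappa$ steps between neighboring attribute functions. Applying Definition 1 along these steps, the two resulting distributions of $\mathcal L$ satisfy the DP inequality with parameters $\kappa\varepsilon\le1$ and $\kappa\,\mathrm e^{\kappa\varepsilon}\delta\le\mathrm e/10$.

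Fix $v$ and the other bits $x_{-v}$, and consider any rule for guessing $x_v$ from $\mathcal L$. Let $p_b$ be its error probability when $x_v=b$. Then $1-p_1\le\mathrm e\,p_0+\mathrm e/10$ and $1-p_0\le\mathrm e\,p_1+\mathrm e/10$. Adding these gives
$$\frac{p_0+p_1}2\ge\frac{1-\mathrm e/10}{1+\mathrm e}>0.195 .$$
Since $h(p)\ge2\min\{p,1-p\}$, the conditional entropy of a bit is at least twice the error probability of the best guess. By the chain rule,
$$H(x\mid\mathcal L)\ge\sum_{v\in U}H(x_v\mid x_{-v},\mathcal L)\ge0.39\,\nu .$$
This contradicts (3), because $\nu\ge\ell\ge10^7$. □

It remains to choose $\ell$.

*Proof (of **Theorem 1**).* By part 1 of Lemma 5, there is an absolute constant $c_0$ such that for every $\ell\ge10^7t$ some $(t,\ell)$-system satisfies
$$7t\ell\nu\le\ell^{\psi_0(t)},\qquad\text{where }\psi_0(t)=t\cdot2^{c_0\sqrt{\log2t}} .$$
Take $\ell=\lfloor n^{1/\psi_0(t)}\rfloor$. For $n$ large in terms of $t$, we have $\ell\ge10^7t$ and $\sqrt\ell/2400\ge n^{1/(4\psi_0(t))}$. Setting $c=c_0+2$ gives $\psi(t)\ge4\psi_0(t)$, and Lemma 7 proves the theorem. □

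*Proof (of **Theorem 2**).* By part 2 of Lemma 5, there is an absolute constant $c_1\ge1$ such that for every $\ell\ge10^7t$ some $(t,\ell)$-system satisfies $\log(7t\ell\nu)\le c_1t\log^2\ell$. Put
$$c'=\frac1{4c_1},\qquad y=\sqrt{\frac{\log n}{c_1t}},\qquad\ell=\lfloor2^y\rfloor .$$
The bound on $t$ gives $y\ge2\log\log n$. So for large $n$ we have $\ell\ge\lfloor\log^2n\rfloor\ge10^7t$, and the choice of $y$ gives $7t\ell\nu\le n$. For large $n$ we also have $\sqrt\ell/2400\ge2^{y/4}\ge2^{c'\sqrt{(\log n)/t}}$. Now apply Lemma 7. □

The proofs of **Theorem 3** and **Theorem 4** are in **Appendix A** and **Appendix B**.

*Proof (of **Corollary 1**).* Part 1 follows from Theorem 1 and from Theorem 3 with $k=\lfloor t/2\rfloor$.

For part 2, suppose that error $\log^bn$ is achievable at integer stretch $t$, where $b$ is a constant. By Theorem 2, either $t>c'\log n/(\log\log n)^2$ or $c'\sqrt{(\log n)/t}\le b\log\log n$. Both cases give the stated lower bound. The upper bound is Theorem 3 with $k=\lceil\log n/\log\log n\rceil$. □

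## 4 Conclusion and Future Work

For directed graphs under constant round-trip stretch $t$, answering private counting queries through a collection of trees gives the optimal error exponent up to a factor $2^{O(\sqrt{\log2t})}$. This remains true against algorithms that use walks and choose them from the private data.

### Neighborly Labelings

We have not shown that the exponent is $\Theta(1/t)$. The extra factor enters only through Lemma 5. If there are $(t,\ell)$-labelings with $d=O(t)$, $B=\ell^{O(1)}$ and $|\mathcal Z|=\ell^{O(t)}$ for all large $\ell$, then Lemmas 4 and 7 give error $n^{\Omega(1/t)}$. The construction of part 1 with a single variable has $d=O(t)$, but its coordinates are of size $\ell^{\Theta(t)}$. The construction of part 2 has $B=1$, but its dimension is $\Theta(t\log\ell)$. We leave open whether small dimension and small coordinates can be achieved together.

## A Proof of Theorem 3

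For $S\subseteq V$, let $r_S$ denote round-trip distance in the induced subgraph $G[S]$. The next lemma is the strict-cluster construction of Chechik and Lifshitz [6, Theorem 1.1]. They state the overlap bound in expectation. Privacy requires a bound for all vertices at once, so we include their argument in that form.

**Lemma 8.** *Under the assumptions of Theorem 3, there is a family of clusters $S\subseteq V$, each inducing a strongly connected subgraph and having a center $z\in S$, with two properties. Every vertex lies in $O(kn^{1/k}\log n)$ clusters. Every two distinct vertices $u,v$ lie in a common cluster with $r_S(z,u)\le k\,r(u,v)$ and $r_S(z,v)\le k\,r(u,v)$.*

*Proof.* Given radii $R:V\to[0,\infty]$ and a vertex $z$, call a set $S\ni z$ *admissible* if $r_S(z,v)<R(v)$ for all $v\in S$. Let $S(z,R)$ be the union of all admissible sets. It is either empty or admissible. Put $\tau_R(z,v)=r_{S(z,R)}(z,v)$ for $v\in S(z,R)$, and $\tau_R(z,v)=\infty$ otherwise. If $R\le R'$, then $S(z,R)\subseteq S(z,R')$ and $\tau_{R'}\le\tau_R$.

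Sample independent sets $A_0,\dots,A_{k-1}$, where $A_i$ contains each vertex independently with probability $n^{-i/k}$. Put $R_k\equiv\infty$, and for $i=k-1,\dots,0$ define
$$R_i(v)=\min\Big\{R_{i+1}(v),\ \min_{z\in A_i}\tau_{R_{i+1}}(z,v)\Big\}.$$
The clusters are the nonempty sets $S(z,R_{i+1})$ with $z\in A_i$.

*Overlap.* Let $N_i(v)=\{z:v\in S(z,R_i)\}$. For $1\le i<k$, every $z\in N_i(v)$ satisfies
$$\tau_{R_{i+1}}(z,v)\le\tau_{R_i}(z,v)<R_i(v).$$
So $z$ precedes all of $A_i$ when the vertices are sorted by $\tau_{R_{i+1}}(\cdot,v)$. This order is independent of $A_i$. Hence $|N_i(v)|=O(n^{i/k}\log n)$ with probability at least $1-n^{-5}$. The same bound is trivial for $i=k$.

The set $N_i(v)$ is independent of $A_{i-1}$. Given the bound on its size, a Chernoff bound shows that $|N_i(v)\cap A_{i-1}|=O(n^{1/k}\log n)$ with probability at least $1-n^{-5}$. By a union bound over $v$ and $i$, some outcome has the required overlap.

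*Stretch.* Let $K$ be the vertex set of a shortest closed walk through $u$ and $v$, and let $r=r(u,v)$. Since $A_0=V$, we have $R_0\equiv0$. Take the largest $i$ such that $R_i(x)\le ir$ for some $x\in K$. Then $i<k$, and $R_{i+1}>(i+1)r$ on all of $K$.

By the definition of $R_i(x)$, some $z\in A_i$ has $r_S(z,x)\le ir$, where $S=S(z,R_{i+1})$. Every $y\in K$ then satisfies $r_{S\cup K}(z,y)\le(i+1)r<R_{i+1}(y)$. So $S\cup K$ is admissible. It follows that $K\subseteq S$ and that $r_S(z,y)\le kr$ for all $y\in K$. □

*Proof (of **Theorem 3**).* In each cluster, take a shortest-path in-tree and a shortest-path out-tree of $G[S]$, both rooted at the center $z$. For each unordered pair $\{u,v\}$, fix a cluster given by Lemma 8.

Define $P_{uv}$ by following the in-tree from $u$ until it first meets the out-tree path from $z$ to $v$, and then following that path to $v$. Define $P_{vu}$ in the same way. Both paths are simple, and their total weight is at most $r_S(z,u)+r_S(z,v)\le2k\,r(u,v)$.

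Decompose each tree into heavy paths and light edges, as in [2, Section 3.3]. Call each light edge, and each dyadic interval of edges of a heavy path, a *block*. Every directed path in a tree is a disjoint union of $O(\log^2n)$ blocks, and hence so is each $P_{uv}$. Every edge of $G$ lies in at most $\eta=O(kn^{1/k}\log^2n)$ blocks over all trees. By the triangle inequality, the vector of block sums changes by at most $\eta$ in $l_1$ norm and $\sqrt\eta$ in $l_2$ norm between neighboring inputs.

Release this vector using Lemma 1, and answer each query by adding up its noisy blocks. There are polynomially many blocks. So with probability at least $1-1/n$, every noise term is at most $O(\log n)$ times the noise scale. The error is then $O(\eta\log^3n/\varepsilon)$ with Laplace noise and $O(\sqrt{\eta\log(1/\delta)}\log^3n/\varepsilon)$ with Gaussian noise. □

## B Proof of Theorem 4

*Proof.* Take $\ell$ and the $(t,\ell)$-system $\Gamma$ from the proof of Theorem 1. For large $n$ we have $\nu\le n$ and $\ell-1\ge n^{1/\psi(t)}$. Let $G$ consist of $\lfloor n/\nu\rfloor$ disjoint copies of $\Gamma$, padded with isolated vertices. By (S1), the copies contain at least $n\ell^2/4$ prescribed cycles in total.

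Let $H$ be a round-trip $(t,\beta)$-hopset. For each edge of $H$, fix a shortest path in $G$ from its tail to its head, and call this path its *expansion*.

For each prescribed cycle $C$, fix an edge $b_C\to a_C$ of $C$. Since $r(a_C,b_C)\le\ell$ and the return trip has weight at least one, $G\cup H$ contains a walk $P_C$ from $a_C$ to $b_C$ with at most $\beta$ edges and weight at most $t\ell-1$. Expand its hopset edges and append $b_C\to a_C$. By (S3), the resulting closed walk is a sum of at most $t$ prescribed cycles, one of which is $C$.

Consequently, if a hopset edge is used by any of the walks $P_C$, its expansion contains edges from at most $t$ prescribed cycles. Suppose $|H|<n\ell$. Then $t|H|<n\ell^2/4$, so some prescribed cycle $C$ shares no edge with any of these expansions. The $\ell-1$ edges of $C$ other than $b_C\to a_C$ must then appear in $P_C$ itself, so $\beta\ge\ell-1$. Thus either $|H|\ge n\ell\ge n^{1+1/\psi(t)}$ or $\beta\ge n^{1/\psi(t)}$. □
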